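# Free entry across forecast horizons and the cancellation of rough signals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the mean-field model of Leclère and Rosenbaum, prices lose the roughness of a predictable signal when the trading population satisfies an exact balance condition and contains few enough short-horizon agents. Both properties are assumed there. We ask whether competition produces them. Agents who account for a fraction $\alpha<1$ of market impact may enter at any horizon for a fixed running cost, and each position is marked out at its own horizon.

For a fractional signal with Hurst exponent $H<1/2$ and permanent impact, we prove that free-entry equilibria exist and occupy a discrete set of horizons. The balance condition holds in every equilibrium, for every $\alpha$ and every cost, if and only if $H\ge H^*$, where $H^*\approx0.076$ solves an explicit equation. For $H>H^*$, the share of horizons below $\lambda$ is of order $\lambda^{1-2H}$ near zero. The signal-driven price then has critical Hölder exponent $1/2$, and its volatility diverges logarithmically as $\alpha\uparrow1$. For $H<H^*$ and $\alpha=0$, all agents choose the same horizon and overshoot the balance. When $H>H^*$, $\alpha>0$ and the cost is large, exact balance survives regular perturbations of the signal and moderate transient impact.

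## 1 Introduction

A trading firm chooses how far ahead to forecast, and it stays in the market only if that choice pays. The number of participants and the distribution of their horizons are therefore market outcomes. Since trading moves prices, each participant also changes what the others can earn.

Leclère and Rosenbaum [9] describe the price formed by a given population. Agents observe the signal
$$P_t=\int_0^t(t-s)^{H-1/2}\,dB_s,\qquad 0<H<\tfrac12 .$$
An agent with horizon $\lambda$ holds her forecast of the increment of $P+\alpha I$ over that horizon, where $I$ is aggregate impact. Let $m$ be the size of the population, in units where instantaneous impact per unit mass is one. They find that the singular part of the signal enters the price with coefficient $(1-(1-\alpha)m)/(1+\alpha m)$. It disappears under the *rough-signal cancellation condition*
$$(1-\alpha)\,m=1. \tag{1}$$
For Gamma horizons of shape $\xi$, and under a regularity hypothesis, they obtain Brownian-type regularity when (1) holds and $\xi>1/2-H$. Any departure from (1), however small, leaves the price as rough as the signal.

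Why should a market satisfy such an identity exactly? We let the agents determine both $m$ and the horizon law $\nu$. The gain of a position is its product with the price change over the horizon for which it was formed. Per unit of time, horizon $\lambda$ thus earns
$$R(\lambda)=\lim_{t\to\infty}\frac1\lambda\,\mathbb E\big[\pi^\lambda_t\,(S_{t+\lambda}-S_t)\big],$$
where $\pi^\lambda$ is the position and $S$ the price. Participation costs $c$ per unit of time. In equilibrium, $R\le c$ everywhere, with equality at occupied horizons. This mark-out criterion and the entry rule are our only additions to the model, and all results refer to them.

Half of (1) is easy to explain. With too few agents, very fast trading earns an unbounded rate. The other half does not follow from zero profit at short horizons. With too many agents, very fast trading loses money, but nobody has to trade that fast. Overshooting is excluded for another reason: the fastest active agent would gain by slowing down. This argument works exactly when the signal is not too rough.

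We obtain three groups of results. The first two concern the signal above with permanent impact.

- **Selection of the cancellation condition.** Equilibria exist and are purely atomic. There is an explicit $H^*\in(0,1/10)$ such that, for $H\ge H^*$, every equilibrium satisfies (1), whatever $\alpha\in[0,1)$ and $c>0$. For $H>H^*$, the occupied horizons decrease to zero and $\nu((0,\lambda])\asymp\lambda^{1-2H}$ near zero. The effective shape parameter is thus twice the threshold of [9]. The exponent $H^*$ is sharp: for $H<H^*$ and small $\alpha$, every equilibrium overshoots. At $\alpha=0$, the number of occupied horizons jumps from one to infinity as $H$ passes $H^*$.

- **The resulting price.** For $H\ge H^*$, the signal-driven price has critical Hölder exponent $1/2$ and volatility of order $\sqrt c\,\log\frac{2}{1-\alpha}$. It does not vanish as $\alpha\uparrow1$, in contrast with the limit obtained in [9] for a fixed horizon law.

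- **Transient impact.** Let $H>H^*$ and $\alpha\in(0,1)$, and let the total variation of the impact kernel be less than half its initial value. For large $c$, both (1) and the exponent $1-2H$ persist, even if the signal kernel is perturbed by a regular function. For the unperturbed signal and an impact that partly decays, subject to a moment condition, no equilibrium satisfies (1) when $c$ is small.

The idea that diffusive prices rest on a critical balance, maintained by an ecology of traders, appears in [3, 4]. Bonart [2] derives white returns from repeated interventions by arbitrageurs. Discrete families of horizons are postulated in the heterogeneous-market literature [11]. That costly participation must leave prices imperfectly efficient goes back to Grossman and Stiglitz [7]. The closest work on endogenous time scales is that of Crouzet, Dew-Becker and Nathanson [5], where investors in a noisy rational expectations model specialize by frequency; see also [1] on investment in speed. To our knowledge, the selection of (1) and of $\nu$ has not been studied.

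Two of our tools are classical. Analyticity forces discrete supports, as in [8, 12], and likelihood-ratio dependence gives correlation inequalities, as in [10].

Section 2 sets up the entry problem. Section 3 proves the selection theorem and its sharpness. Section 4 describes the price, and Section 5 treats transient impact. The longer proofs are in the appendices.

## 2 Price formation and the choice of horizons

### 2.1 Price components and forecast rule

Let $B$ be an $(\mathcal F_t)$-Brownian motion. Let $M$ be a square-integrable $(\mathcal F_t)$-martingale whose paths are locally $\rho$-Hölder for all $\rho<1/2$. We write $(f*dB)_t=\int_0^tf(t-s)\,dB_s$.

A *population* is a finite measure $\mu$ on $(0,\infty)$. Its mass is $m$, and $\nu=\mu/m$ when $m>0$. Supports are taken in $(0,\infty)$. Given a signal kernel $K$ and an impact kernel $G$ with $G(0)=1$, set
$$P=K*dB,\qquad \Pi=\int\pi^\lambda\,\mu(d\lambda),\qquad I=\Pi+G'*\Pi,\qquad X=P+I,\qquad S=M+X .$$
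For a fixed $\alpha\in[0,1)$, positions obey
$$\pi_t^\lambda=\mathbb E\big[P_{t+\lambda}-P_t+\alpha(I_{t+\lambda}-I_t)\,\big|\,\mathcal F_t\big].\tag{2}$$
This is the model of [9] with horizon law $\nu$ and impact kernel $mG$. Its cancellation condition is therefore (1).

### 2.2 Assumptions and notation

Put $\sigma=1/2-H\in(0,1/2)$ and $K_0(t)=t^{-\sigma}$. Let $\mathcal W$ be the space of absolutely continuous functions on $[0,\infty)$ that vanish at infinity and have derivative in $L^1\cap L^2$. We assume
$$K=K_0+K_s,\quad K_s\in\mathcal W,\qquad G\in\mathcal C^2([0,\infty)),\quad \|G'\|_1<\tfrac12,\quad G''\in L^1. \tag{3}$$
The *benchmark* is the case $K=K_0$, $G\equiv1$.

We use the operators
$$\Delta_\lambda f=f(\cdot+\lambda)-f,\qquad \mathcal Df=\int\Delta_\lambda f\,\mu(d\lambda),\qquad \mathcal Hf=G'*f,\qquad\mathcal I=\mathrm{Id}+\mathcal H .$$
They act on the space $L^2_{\rm uloc}$ of functions with $\sup_{r\ge0}\|f\|_{L^2(r,r+1)}<\infty$. By [9, Proposition 3.1 and Lemma A.7], a process $\Pi=\phi*dB$ with $\phi\in L^2_{\rm uloc}$ is consistent with (2) if and only if
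$$\phi=\mathcal Du,\qquad\text{where } u:=K+\alpha\mathcal I\phi. \tag{4}$$
In that case $\pi^\lambda=\Delta_\lambda u*dB$ and $X=\mathcal K*dB$, with $\mathcal K:=K+\mathcal I\phi$.

Define
$$\psi(p)=\int(1-e^{-p\lambda})\,\mu(d\lambda),\qquad w=\frac1{1+\alpha\psi},\qquad k=\frac{1-(1-\alpha)\psi}{1+\alpha\psi}.$$
Let $Y$ be the sum of $N$ independent variables of law $\nu$, where $N\ge0$ is an independent geometric variable of mean $\alpha m$. A Neumann series gives
$$Uf:=(\mathrm{Id}-\alpha\mathcal D)^{-1}f=\mathbb E f(\cdot+Y),\qquad \mathbb Ee^{-pY}=w(p).$$
Equation (4) is then equivalent to $\phi=U\mathcal DK+(U-\mathrm{Id})\mathcal H\phi$. The operator $(U-\mathrm{Id})\mathcal H$ has norm at most $2\|G'\|_1<1$. Hence (4) has exactly one solution in $L^2_{\rm uloc}$, and we always use this solution.

A process has *critical Hölder exponent* $\gamma$ if almost surely it is locally $\rho$-Hölder for all $\rho<\gamma$ and for no $\rho>\gamma$. The notation $f\asymp g$ means that $f/g$ lies between two positive constants.

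### 2.3 Gains and entry

An individual agent has no impact, so (2) also gives the position of an entrant at an unoccupied horizon. We have $\mathbb E[S_{t+\lambda}-S_t\mid\mathcal F_t]=(\Delta_\lambda\mathcal K*dB)_t$. By Itô's isometry, the gain rate is
$$R_\mu(\lambda)=\frac1\lambda\int_0^\infty\Delta_\lambda u(t)\,\Delta_\lambda\mathcal K(t)\,dt .$$

**Definition 2.1 (Free-entry equilibrium).** A population $\mu$ is a free-entry equilibrium at cost $c>0$ if $R_\mu\le c$ on $(0,\infty)$ and $R_\mu=c$ on $\operatorname{supp}\mu$.

We measure the departure from (1) by the *overshoot*
$$a:=(1-\alpha)m-1 .$$

## 3 Free-entry equilibria and rough-signal cancellation

Sections 3 and 4 concern the benchmark.

### 3.1 Representation of the gain rate

On $(0,\infty)^2$, define
$$\omega(dp,dq)=\frac{(1-e^{-p})(1-e^{-q})}{\Gamma(\sigma)^2\,(p+q)}\,(pq)^{\sigma-1}\,dp\,dq .$$
Since $p+q\ge2\sqrt{pq}$ and $\sigma<1/2$,
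$$\int p^{-x}q^{-y}\,d\omega<\infty,\qquad 0\le x,y\le\sigma. \tag{5}$$
Put $\Omega=\int d\omega$ and $\Omega_1=\int e^{-q}\,d\omega$.

**Proposition 3.1 (Gain rate).** The function $R_\mu$ is real analytic on $(0,\infty)$, and
$$R_\mu(\lambda)=\lambda^{-2\sigma}\int w(p/\lambda)\,k(q/\lambda)\,d\omega\ \le\ \Omega\lambda^{-2\sigma}. \tag{6}$$
It tends to zero at infinity, and
$$\lim_{\lambda\downarrow0}\lambda^{2\sigma}R_\mu(\lambda)=-\frac{a\,\Omega}{(1+\alpha m)^2}. \tag{7}$$

*Proof.* Here $u=UK_0$ and $\mathcal K=u+(1-\alpha)\mathcal Du$. Moreover $K_0(t)=\Gamma(\sigma)^{-1}\int_0^\infty e^{-pt}p^{\sigma-1}dp$, and $\mathcal D$ multiplies $e^{-pt}$ by $-\psi(p)$. Therefore
$$u(t)=\int_0^\infty e^{-pt}\,w(p)\frac{p^{\sigma-1}}{\Gamma(\sigma)}\,dp,\qquad \mathcal K(t)=\int_0^\infty e^{-pt}\,k(p)\frac{p^{\sigma-1}}{\Gamma(\sigma)}\,dp. \tag{8}$$
We have $0<w\le1$ and $-m\le k\le1$. By (5) and Fubini's theorem,
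$$\lambda R_\mu(\lambda)=\iint\frac{(1-e^{-p\lambda})(1-e^{-q\lambda})}{\Gamma(\sigma)^2\,(p+q)}\,w(p)k(q)\,(pq)^{\sigma-1}\,dp\,dq. \tag{9}$$
The right side is holomorphic for $\operatorname{Re}\lambda>0$, because $|1-e^{-z}|\le2\min(1,|z|)$ when $\operatorname{Re}z\ge0$. Rescaling gives (6) and the limit at infinity. Since $\psi(\infty)=m$, dominated convergence gives (7). ∎

### 3.2 Existence and discreteness

**Proposition 3.2.** A free-entry equilibrium exists for all $H\in(0,1/2)$, $\alpha\in[0,1)$ and $c>0$. Every equilibrium has $a\ge0$. Its support is either finite or a sequence decreasing to zero, and it is finite if $a>0$.

*Proof.* Existence is proved in Appendix A. If $a<0$, then $R_\mu(0+)=+\infty$ by (7), which is impossible. In particular $\mu\ne0$. The analytic function $R_\mu-c$ tends to $-c$ at infinity. Its zero set is therefore bounded and has no accumulation point in $(0,\infty)$. If $a>0$, then $R_\mu(0+)=-\infty$, so the zeros also stay away from the origin. ∎

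### 3.3 The critical exponent

For $\ell\ge0$, let
$$r(\lambda,\ell)=\lambda^{-2\sigma}\int w(p/\lambda)\,w(q/\lambda)\,e^{-q\ell/\lambda}\,d\omega\ \in\ (0,\Omega\lambda^{-2\sigma}].$$
Since $1-(1-\alpha)\psi(q)=-a+(1-\alpha)\int e^{-q\ell}\mu(d\ell)$, the gain rate splits as
$$R_\mu(\lambda)=-a\,r(\lambda,0)+(1-\alpha)\int r(\lambda,\ell)\,\mu(d\ell). \tag{10}$$

Set $\chi(x)=x/(e^x-1)$, which decreases strictly from $1$ to $0$. Let $E(\lambda,\ell)$ be the mean of $\chi(p)+\chi(q)$ under the probability measure proportional to $w(p/\lambda)w(q/\lambda)e^{-q\ell/\lambda}\omega$. We have $\lambda\partial_\lambda(1-e^{-p\lambda})=\chi(p\lambda)(1-e^{-p\lambda})$. Differentiating under the integral in the variables of (9) gives $\partial_\lambda(\lambda r)=Er$ and
$$(\lambda R_\mu)'(\lambda)=-a\,E(\lambda,0)\,r(\lambda,0)+(1-\alpha)\int E(\lambda,\ell)\,r(\lambda,\ell)\,\mu(d\ell). \tag{11}$$
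Thus $E$ is the elasticity of $\lambda r$ with respect to the agent's own horizon. A value above one means that $r$ increases when she slows down.

Let $\mathcal E(H)$ be the mean of $\chi(p)+\chi(q)$ under $e^{-q}\omega/\Omega_1$. This is the value of $E(\lambda,\lambda)$ when $\alpha=0$. The next lemma shows that it is a lower bound for every population and every $\alpha$.

**Lemma 3.3 (Comparison of elasticities).** For every population and every $\lambda>0$, the map $\ell\mapsto E(\lambda,\ell)$ is strictly increasing, and
$$\mathcal E(H)\le E(\lambda,\lambda)\le(1+\alpha m)^2\,\mathcal E(H).$$

**Proposition 3.4 (Critical exponent).** With $\beta_H=\Gamma(\frac12+H)\,\Gamma(1-2H)/\Gamma(\frac12-H)$,
$$\mathcal E(H)=\frac{\frac12\,(1+4^H\beta_H)-2^{H-1/2}}{\dfrac{1-(2-4^H)\beta_H}{2H}-\displaystyle\int_0^1(s+s^2)^{H-1/2}\,ds}. \tag{12}$$
The function $\mathcal E$ is continuous and strictly increasing on $(0,1/2)$. The equation $\mathcal E(H)=1$ has a unique root $H^*$, and $0<H^*<1/10$.

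Both proofs are in Appendix B. Numerically, $H^*\approx0.076$.

### 3.4 Selection of the cancellation condition

**Theorem 3.5 (Entry forces cancellation).** In the benchmark, let $H^*\le H<1/2$, $\alpha\in[0,1)$ and $c>0$. Every free-entry equilibrium satisfies
$$(1-\alpha)\,m=1 .$$
If $H>H^*$, its support is an infinite sequence $\lambda_1>\lambda_2>\cdots$ tending to zero, with $\inf_n\lambda_{n+1}/\lambda_n>0$. In that case, for $0<\lambda\le\lambda_1$,
$$\frac c\Omega\Big(1-\frac1{\mathcal E(H)}\Big)\lambda^{1-2H}\ \le\ \nu((0,\lambda))\ \le\ \nu((0,\lambda])\ \le\ \frac{c}{(1-\alpha)^2\,\Omega_1}\,\lambda^{1-2H}. \tag{13}$$

*Proof.* Denote the contribution of strictly faster agents to (10) by
$$R^<(\lambda)=(1-\alpha)\int_{(0,\lambda)}r(\lambda,\ell)\,\mu(d\ell).$$
Consider any population with $a\ge0$. In (11), discard the nonnegative terms with $\ell<\lambda$. By Lemma 3.3, $E(\lambda,0)<E(\lambda,\lambda)\le E(\lambda,\ell)$ for $\ell\ge\lambda$. Hence
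$$(\lambda R_\mu)'(\lambda)\ \ge\ E(\lambda,\lambda)\,\big(R_\mu(\lambda)-R^<(\lambda)\big), \tag{14}$$
with strict inequality if $a>0$.

Now let $\mu$ be an equilibrium and $\lambda\in\operatorname{supp}\mu$. Then $\lambda$ maximizes $R_\mu$, so $(\lambda R_\mu)'(\lambda)=R_\mu(\lambda)=c$. By (14) and Lemma 3.3,
$$R^<(\lambda)\ \ge\ c\Big(1-\frac1{\mathcal E(H)}\Big)\ \ge\ 0, \tag{15}$$
and the first inequality is strict if $a>0$. But if $a>0$, the support has a smallest point by Proposition 3.2, and $R^<$ vanishes there. Hence $a=0$ and $(1-\alpha)\mu=\nu$.

Let $H>H^*$. By (15), there is mass strictly below every occupied horizon, so the support is infinite. Given $\lambda\le\lambda_1$, let $\lambda'$ be the smallest support point with $\lambda'\ge\lambda$. Then
$$\nu((0,\lambda))=\nu((0,\lambda'))\ge\Omega^{-1}(\lambda')^{2\sigma}R^<(\lambda'),$$
and (15) gives the lower bound in (13).

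For the upper bound, $a=0$ implies $w\ge1/(1+\alpha m)=1-\alpha$. By (10),
$$c\ \ge\ R_\mu(\lambda)\ \ge\ (1-\alpha)^2\,\Omega_1\,\lambda^{-2\sigma}\,\nu((0,\lambda]).$$
Finally, applying (13) to $\nu((0,\lambda_n))=\nu((0,\lambda_{n+1}])$ bounds $\lambda_{n+1}/\lambda_n$ from below. ∎

The number of entrants does not depend on what entry costs. The cost only fixes the unit of time. Indeed, (6) shows that dilating all horizons by $c^{1/(2\sigma)}$ turns an equilibrium at cost $c$ into one at cost $1$.

### 3.5 Below the critical exponent

**Theorem 3.6 (Overshooting).** In the benchmark, let $c>0$.

1. If $H<H^*$ and $0\le\alpha<1-\sqrt{\mathcal E(H)}$, every free-entry equilibrium has $(1-\alpha)m>1$ and finite support.
2. If $H\le H^*$ and $\alpha=0$, the equilibrium is unique and is carried by a single horizon. Its mass is
$$m=\Big(1-\frac{\Omega_1\,(1-\mathcal E(H))}{\Omega\,(1-2H)}\Big)^{-1}.$$

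*Proof.* For the first assertion, suppose $a=0$, and let $\lambda_1$ be the largest occupied horizon. By (10), (11) and Lemma 3.3,
$$c=(\lambda R_\mu)'(\lambda_1)\le E(\lambda_1,\lambda_1)\,c\le(1-\alpha)^{-2}\,\mathcal E(H)\,c<c .$$
Thus $a>0$, and Proposition 3.2 applies.

For the second, $w\equiv1$. Hence $r(\lambda,\ell)=\Omega\lambda^{-2\sigma}F(\ell/\lambda)$, where $F(x)=\Omega^{-1}\int e^{-qx}d\omega$ is positive and strictly decreasing. Also $E(\lambda,\ell)=E(1,\ell/\lambda)$, and $E(1,0)=2H$ because $\lambda r(\lambda,0)=\Omega\lambda^{2H}$. Put $\vartheta(x)=F(x)(1-E(1,x))$. Subtracting (10) from (11), the condition $R_\mu'=0$ becomes
$$\int\vartheta(\ell/\lambda)\,\mu(d\ell)=2\sigma a,\qquad\lambda\in\operatorname{supp}\mu. \tag{16}$$
Since $E(1,1)=\mathcal E(H)\le1$, we have $\vartheta(x)>\vartheta(1)\ge0$ for $x<1$, and $\vartheta(x)<\vartheta(1)$ for $x>1$.

Suppose that the support has at least two points. At the largest one, (16) gives $2\sigma a>m\vartheta(1)\ge0$. The support is then finite, and at its smallest point (16) gives $2\sigma a<m\vartheta(1)$. This is a contradiction.

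So $\mu=m\delta_\ell$, and (16) reads $m\vartheta(1)=2\sigma(m-1)$, which is the stated formula. The zero-profit condition $\Omega\ell^{-2\sigma}(1-m+mF(1))=c$ then determines $\ell$. ∎

**Remark 3.7 (Scope).** Theorems 3.5 and 3.6 show that entry enforces (1) for all $\alpha\in[0,1)$ exactly when $H\ge H^*$. We do not decide whether $a=0$ when $H<H^*$ and $\alpha\ge1-\sqrt{\mathcal E(H)}$. We prove uniqueness only in the second part of Theorem 3.6. The other conclusions hold for every equilibrium.

## 4 Equilibrium prices and impact accounting at the boundary

### 4.1 Local regularity

The equilibrium horizon law is atomic, so the Gamma analysis of [9] does not apply to it. The entry conditions supply the necessary estimates directly.

**Proposition 4.1 (Regularity of the price).** Let $\mu$ be a benchmark free-entry equilibrium.

1. If $a>0$, then $X$ has critical Hölder exponent $H$.
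2. If $a=0$, then $v:=\mathcal K(0+)$ belongs to $(0,\infty)$, and $X$ has critical Hölder exponent $1/2$.
3. If $H>H^*$, then $X-vB$ has critical Hölder exponent $1-H$.

Above the critical exponent, competition thus turns a signal of regularity $H$ into a Brownian motion of volatility $v$ plus a remainder of regularity $1-H$. The remainder is the predictability that pays for entry.

### 4.2 The limit of full impact accounting

For a fixed horizon law and under a uniform tail condition, $X$ tends to zero as $\alpha\uparrow1$ along (1) [9, Corollary 4.5]. Free entry follows the same curve, but the horizons move with $\alpha$ and the conclusion changes.

**Theorem 4.2 (Volatility at the boundary).** Let $H\ge H^*$. There is a constant $C$, depending only on $H$, such that every benchmark free-entry equilibrium, for any $\alpha\in[0,1)$ and $c>0$, satisfies
$$C^{-1}\sqrt c\,\log\frac2{1-\alpha}\ \le\ v\ \le\ C\sqrt c\,\log\frac2{1-\alpha}.$$
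For fixed $c$ and $t>0$, the variance $\mathbb E[X_t^2]$ is bounded away from zero, uniformly over $\alpha$ and over equilibria.

The proofs for this section are in Appendix C.

## 5 Transient impact and general signals

We return to the general assumptions (3). These introduce time scales of their own, so the level of the cost now matters.

**Theorem 5.1.** Assume (3), and let $\alpha\in(0,1)$.

1. If $H>H^*$, there is $c_0$ such that a free-entry equilibrium exists for every $c\ge c_0$. Every equilibrium at such a cost satisfies $(1-\alpha)m=1$ and $\nu((0,\lambda])\asymp\lambda^{1-2H}$ as $\lambda\downarrow0$. Its price $S$ is locally $\rho$-Hölder for all $\rho<1/2$.
2. If $K=K_0$, $G(\infty)<1$ and $\int_0^\infty t^H|G'(t)|\,dt<\infty$, there is $c_1>0$ such that no free-entry equilibrium at a cost $c<c_1$ satisfies $(1-\alpha)m=1$.

The proof is in Appendix D. Costly entry confines agents to short horizons, over which impact has barely decayed. Cheap entry makes long horizons relevant. There only the permanent part of impact acts, and a population of mass $1/(1-\alpha)$ leaves gains above the cost.

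## Appendix A. Existence

**Lemma A.1 (Large populations).** There is $\bar m=\bar m(\alpha,H)$ with the following property. If $m\ge\bar m$ and $\operatorname{supp}\mu$ has a smallest point $\lambda_0$, then the benchmark gain rate satisfies $R_\mu(\lambda_0)<0$.

*Proof.* By scaling, take $\lambda_0=1$. Then $\psi(q)\ge m(1-e^{-q})\ge\frac m2\min(q,1)$. Put $\epsilon=1-\alpha$ and $q_0=2/(\epsilon m)$, and assume $q_0\le1$. Since $k$ is a decreasing function of $\psi$, we have $k\le1$ everywhere, $k\le0$ on $[q_0,\infty)$, and $k\le-\epsilon/2$ on $[1,\infty)$.

For $q\le1$, we have $(1-e^{-q})/(p+q)\le1/(1+p)$. Keeping only $q\in(0,q_0)\cup(1,2)$ therefore gives, for every $p>0$,
$$\int_0^\infty\frac{1-e^{-q}}{p+q}\,k(q)\,q^{\sigma-1}\,dq\ \le\ \frac1{1+p}\Big(\frac{q_0^\sigma}\sigma-\frac\epsilon{16}\Big).$$
This is negative for large $m$, and (9) concludes the proof. ∎

**Lemma A.2 (Existence criterion).** Suppose that the gain rates $R_\mu$ are continuous and that, for some $L,\bar m>0$:

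1. $R_\mu\le c$ on $[L,\infty)$ for every population;
2. $R_\mu(\lambda_0)\le c$ whenever $\mu$ has mass $\bar m$ and smallest support point $\lambda_0$;
3. if populations $\mu_n$ on $(0,L]$ converge weakly as measures on $[0,L]$, and $\mu$ is the restriction of the limit to $(0,L]$, then $R_{\mu_n}\to R_\mu$ locally uniformly on $(0,\infty)$.

Then a free-entry equilibrium exists at cost $c$.

*Proof.* Fix $\delta\in(0,L)$. The set of measures on $[\delta,L]$ with mass at most $\bar m$ is convex and weakly compact. Send each $\mu$ in this set to the maximizers of $\mu'\mapsto\int(R_\mu-c)\,d\mu'$ over the same set. This correspondence has nonempty convex values, and its graph is closed by condition 3. On a compact convex subset of a locally convex space, such a correspondence has a fixed point [6]. Call it $\mu_\delta$.

If $\max_{[\delta,L]}R_{\mu_\delta}>c$, then $\mu_\delta$ has mass $\bar m$ and $R_{\mu_\delta}>c$ on its support. This contradicts condition 2. Hence $R_{\mu_\delta}\le c$ on $[\delta,L]$, and optimality forces equality on the support.

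Along a sequence $\delta\downarrow0$, the measures $\mu_\delta$ converge weakly on $[0,L]$. Let $\mu$ be the restriction of the limit to $(0,L]$. Conditions 1 and 3 give $R_\mu\le c$ everywhere. Each point of $\operatorname{supp}\mu$ is a limit of points of $\operatorname{supp}\mu_\delta$, so $R_\mu=c$ there. ∎

*Existence in Proposition 3.2.* Condition 1 holds with $L=(\Omega/c)^{1/(2\sigma)}$ by (6). Condition 2 is Lemma A.1. In condition 3, the masses are bounded and $\psi_n\to\psi$ pointwise, since an atom at zero does not contribute to $\psi$. Dominated convergence in (9) then gives $R_{\mu_n}(\lambda_n)\to R_\mu(\lambda)$ whenever $\lambda_n\to\lambda>0$. ∎

## Appendix B. Elasticities and the critical exponent

The following lemma is an instance of the positive dependence implied by a monotone likelihood ratio [10].

**Lemma B.1 (Decreasing tilts).** Consider a probability density $f(p)g(q)/(p+q)$ on $(0,\infty)^2$, with $f,g>0$. Multiply it by a positive nonincreasing function $T$ of one coordinate, with finite mean, and renormalize. Then the mean of $\chi(p)+\chi(q)$ does not decrease. It increases strictly if $T$ is strictly decreasing.

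*Proof.* By symmetry, let $T$ depend on $q$. Given $q$, the density of $p$ is proportional to $f(p)/(p+q)$. Passing from $q$ to $q'>q$ multiplies it by $(p+q)/(p+q')$, which increases with $p$. By Chebyshev's covariance inequality, $\mathbb E[\chi(p)\mid q]$ is nonincreasing in $q$.

Hence $\mathbb E[\chi(p)+\chi(q)\mid q]$ is strictly decreasing. By the same inequality, its covariance with $T(q)$ is nonnegative, and positive if $T$ is strictly decreasing. ∎

A tilted density has the same form as the original, so the lemma can be applied repeatedly.

*Proof of Lemma 3.3.* Increasing $\ell$ tilts the measure by a strictly decreasing exponential in $q$. The measure defining $E(\lambda,\lambda)$ is obtained from $e^{-q}\omega$ by the nonincreasing tilts $w(p/\lambda)$ and $w(q/\lambda)$. Lemma B.1 therefore gives the monotonicity and the lower bound. The upper bound follows from $(1+\alpha m)^{-1}\le w\le1$. ∎

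*Proof of Proposition 3.4.* Increasing $H$ by $\delta$ tilts $e^{-q}\omega$ by $p^{-\delta}$ and then by $q^{-\delta}$. These tilts are integrable by (5), so $\mathcal E$ is strictly increasing.

To compute it, note that $\mathcal E(H)=n'(1)/n(1)$, where
$$n(\lambda)=\int_0^\infty\Delta_\lambda K_0(t)\,\Delta_\lambda K_0(t+1)\,dt$$
equals $\lambda r(\lambda,1)$ for $w\equiv1$. For $x,y\ge0$, set
$$J(x,y)=\int_0^\infty\big[(t+x)^{-\sigma}(t+y)^{-\sigma}-t^{-2\sigma}\big]\,dt .$$
This function is continuous, symmetric and homogeneous of degree $2H$, and
$$n(\lambda)=J(0,1)-J(0,1+\lambda)-J(\lambda,1)+J(\lambda,1+\lambda).$$
The Beta integral gives $\partial_yJ(0,1)=-\sigma\,\mathrm B(1-\sigma,2\sigma)=-\beta_H$. Hence $J(0,y)=-\beta_Hy^{2H}/(2H)$. For $x,y>0$, we also have $(\partial_x+\partial_y)J=-(xy)^{-\sigma}$. Writing $j_H=\int_0^1(s+s^2)^{-\sigma}ds$, we deduce
$$J(1,1)=-\frac1{2H},\qquad\partial_xJ(1,1)=-\frac12,\qquad J(1,2)=J(0,1)-j_H .$$
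It follows that
$$n(1)=\frac{1-(2-4^H)\beta_H}{2H}-j_H,\qquad n'(1)=2^{2H-1}\beta_H+\frac12-2^{-\sigma}.$$
This proves (12) and the continuity of $\mathcal E$.

As $H\downarrow0$, we have $\beta_H=1-4H\log2+O(H^2)$ and $j_H\to2\log(1+\sqrt2)$. Thus
$$\mathcal E(0+)=\frac{1-2^{-1/2}}{3\log2-2\log(1+\sqrt2)}=0.924\ldots<1 .$$

At $H=1/10$, we have $\beta_H=\Gamma(0.6)\Gamma(0.8)/\Gamma(0.4)\in(0.7816,\,0.7817)$. Expanding $(1+s)^{-\sigma}$ about $s=1$ gives a series with positive terms,
$$j_H=\frac{2^{-\sigma}}{1-\sigma}\sum_{i\ge0}\frac{(\sigma)_i}{(2-\sigma)_i}\,2^{-i},$$
where $(x)_i$ is the rising factorial. Its first five terms give $j_{1/10}>1.4828$. Therefore $n(1)<0.1904$ and $n'(1)>0.1910$, so $\mathcal E(1/10)>1$. ∎

## Appendix C. Proofs of Section 4

We use the following case of [9, Proposition B.3]. Let $g\in L^2_{\rm loc}(\mathbb R_+)\cap\mathcal C^1((0,\infty))$ satisfy $|g'(t)|\le Ct^{b-1}$ near zero, with $0<|b|<1/2$.

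- If $b>0$ and $g(0+)\neq0$, then $g*dB$ has critical Hölder exponent $1/2$.
- If $|g(t)|\asymp t^b$ near zero, then $g*dB$ has critical Hölder exponent $b+1/2$.

*Proof of Proposition 4.1.* If $a>0$, then (8) gives $t^\sigma\mathcal K(t)\to k(\infty)=-a/(1+\alpha m)\ne0$ as $t\downarrow0$, and $|\mathcal K'(t)|\le Ct^{-\sigma-1}$. The criterion applies with $b=-\sigma$.

If $a=0$, then $k(p)=w(p)\int e^{-p\ell}\nu(d\ell)$. Both $w$ and $k$ are positive and nonincreasing, and $w\ge\max(k,1-\alpha)$. Restricting the integral (6) for $R_\mu(1/p)$ to $(0,1]^2$ gives
$$w(p)\,k(p)\ \le\ \frac{c\,p^{-2\sigma}}{\omega((0,1]^2)}. \tag{17}$$
Hence $k(p)\le\min(1,Cp^{-2\sigma})$. By (8), $0<v<\infty$ and $|\mathcal K'(t)|\le Ct^{\sigma-1}$. The criterion applies with $b=\sigma$.

If $H>H^*$, then (13) gives $k(p)\ge(1-\alpha)e^{-1}\nu((0,1/p))\ge C^{-1}p^{-2\sigma}$ for $p\ge1/\lambda_1$. For $t\le\lambda_1$,
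$$v-\mathcal K(t)\ \ge\ \frac{1-e^{-1}}{\Gamma(\sigma)}\int_{1/t}^\infty k(p)\,p^{\sigma-1}\,dp\ \ge\ C^{-1}t^\sigma .$$
Thus $|\mathcal K(t)-v|\asymp t^\sigma$ near zero, and $X-vB$ has critical exponent $\sigma+1/2=1-H$. ∎

*Proof of Theorem 4.2.* Dilating the horizons by $s=c^{1/(2\sigma)}$ gives an equilibrium at cost one, whose price kernel $\widetilde{\mathcal K}$ satisfies $\mathcal K(t)=\sqrt c\,\widetilde{\mathcal K}(st)$. We may therefore take $c=1$. Put $\epsilon=1-\alpha$, so that $m=1/\epsilon$ by Theorem 3.5. All constants below depend only on $H$.

*Upper bound.* By (17) and $w\ge\max(k,\epsilon)$,
$$k(p)\le\min\big(1,\ Cp^{-\sigma},\ C\epsilon^{-1}p^{-2\sigma}\big). \tag{18}$$
Splitting $v=\Gamma(\sigma)^{-1}\int_0^\infty k(p)p^{\sigma-1}dp$ at $1$ and $\epsilon^{-1/\sigma}$ gives $v\le C\log(2/\epsilon)$.

*A tail estimate.* We claim that $z:=\lambda^\sigma\mu([\lambda,\infty))\le C$ for all $\lambda>0$. Moving $\lambda$ up to the next support point, if there is one, can only increase $z$. So we may assume $\lambda\in\operatorname{supp}\mu$. If $\lambda^\sigma\le\epsilon$, then $z\le1$.

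Suppose that $\lambda^\sigma>\epsilon$. The definitions give
$$w=\epsilon+\alpha k,\qquad k\le\frac1{1+\psi},\qquad\psi(q/\lambda)\ge z\lambda^{-\sigma}(1-e^{-q}).$$
Inserting these relations and (18) into (6), we obtain
$$1=R_\mu(\lambda)\le\int(1+Cp^{-\sigma})\,\min\Big(Cq^{-\sigma},\ \frac1{z(1-e^{-q})}\Big)\,d\omega .$$
By (5) and dominated convergence, the right side tends to zero as $z\to\infty$. This proves the claim.

*Lower bound.* The claim gives
$$\psi(p)=\int_0^\infty pe^{-p\lambda}\,\mu([\lambda,\infty))\,d\lambda\le C_1p^\sigma .$$
Hence $k(p)\ge\frac12(1+C_1p^\sigma)^{-1}$ whenever $C_1p^\sigma\le1/(2\epsilon)$. Since $k>0$ everywhere,
$$v\ \ge\ \frac1{2\sigma\Gamma(\sigma)C_1}\,\log\Big(1+\frac1{2\epsilon}\Big).$$
In particular, $k(p)\ge1/3$ when $C_1p^\sigma\le1/2$. By (8), $\mathcal K$ is bounded below by a positive function depending only on $H$. The last assertion follows from $\mathbb E[X_t^2]=\int_0^t\mathcal K^2$. ∎

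## Appendix D. Proofs of Section 5

Fix $K$, $G$ and $\alpha\in(0,1)$. Constants may depend on these data but not on $\mu$. A superscript $0$ denotes the benchmark quantity for the same population.

**Lemma D.1 (Uniform perturbation bound).** The function $Z_\mu=R_\mu-R^0_\mu$ is $\mathcal C^1$, and there is $C_0$ such that, for every population,
$$|Z_\mu|\le C_0\ \text{ on }(0,\infty),\qquad|(\lambda Z_\mu)'|\le C_0\ \text{ on }(0,1].$$
Moreover, $R_\mu$ satisfies condition 3 of Lemma A.2.

*Proof.* *The kernels.* Put $f=K+\alpha\mathcal H\phi$. Equation (4) gives $u=f+\alpha\mathcal Du$, so $u=Uf$ and $\alpha\phi=(U-\mathrm{Id})f$. Thus $\eta=f-K_0$ is the unique solution in $L^2_{\rm uloc}$ of
$$\eta=K_s+\mathcal H(U-\mathrm{Id})K_0+\mathcal H(U-\mathrm{Id})\eta. \tag{19}$$

Equip $\mathcal W$ with the complete norm $A\|g\|_\infty+\|g'\|_1+\|g'\|_2$. Left shifts, and hence $U$, have norm at most one on $\mathcal W$ and on $L^1\cap L^2$. By (3), $G'$ is bounded and vanishes at infinity. The identity $(\mathcal Hg)'=g(0)G'+G'*g'$ gives
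$$\|\mathcal H\|_{\mathcal W\to\mathcal W}\le\|G'\|_1+A^{-1}\big(\|G'\|_1+\|G'\|_2\big).$$
Fix $A$ so large that this is less than $1/2$.

The identity $(\mathcal Hg)'=G'(0)g+G''*g$ shows that $\mathcal H$ also maps $L^1\cap L^2$ boundedly into $\mathcal W$. Now $K_0=\min(K_0,1)+(K_0-1)^+$, with the first term in $\mathcal W$ and the second in $L^1\cap L^2$. So (19) is a contraction in $\mathcal W$, and $\|\eta\|_{\mathcal W}\le C$ uniformly in $\mu$. Since $\mathcal K=K+(u-K)/\alpha$, the differences
$$\zeta:=u-u^0=U\eta,\qquad\tilde\zeta:=\mathcal K-\mathcal K^0=K_s+(\zeta-K_s)/\alpha$$
are also uniformly bounded in $\mathcal W$.

*The gain rate.* With the inner product of $L^2(\mathbb R_+)$,
$$\lambda Z_\mu=\langle\Delta_\lambda u^0,\Delta_\lambda\tilde\zeta\rangle+\langle\Delta_\lambda\zeta,\Delta_\lambda\mathcal K^0\rangle+\langle\Delta_\lambda\zeta,\Delta_\lambda\tilde\zeta\rangle .$$
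For each of the four functions $g$ involved, $\lambda\mapsto\Delta_\lambda g$ is $\mathcal C^1$ with values in $L^2$, with derivative $g'(\cdot+\lambda)$.

For $g\in\{u^0,\mathcal K^0\}$, formula (8) and $|k|\le1/\alpha$ give $|g'(t)|\le Ct^{-\sigma-1}$. Hence
$$\|\Delta_\lambda g\|_2\le C\lambda^H,\qquad\|g'(\cdot+\lambda)\|_2\le C\lambda^{H-1}.$$
For $g\in\{\zeta,\tilde\zeta\}$, Young's inequality gives
$$\|\Delta_\lambda g\|_2\le C\min(\lambda,\sqrt\lambda),\qquad\|g'(\cdot+\lambda)\|_2\le C .$$
The Cauchy–Schwarz inequality now yields both bounds on $Z_\mu$.

*Continuity.* In the setting of condition 3, $w_n\to w$ pointwise, so $Y_n\to Y$ in law. Shifts are strongly continuous on $\mathcal W$, $L^1\cap L^2$ and $L^2$. Hence $U_n\to U$ strongly on these spaces. Since the contraction in (19) is uniform, $\eta_n\to\eta$ in $\mathcal W$. If $\lambda_n\to\lambda>0$, it follows that
$$\Delta_{\lambda_n}u_n=U_n\Delta_{\lambda_n}(K_0+\eta_n)\longrightarrow\Delta_\lambda u\quad\text{in }L^2 .$$
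The same holds for $\mathcal K_n=K+(u_n-K)/\alpha$. Thus $R_{\mu_n}(\lambda_n)\to R_\mu(\lambda)$. ∎

*Proof of Theorem 5.1, first assertion.* Since $\mathcal E(H)>1$, we can choose $c_0>\Omega+C_0$ such that, for all $c\ge c_0$,
$$c':=c-C_0-\frac{c+C_0}{\mathcal E(H)}>0 .$$
By (6) and Lemma D.1, $R_\mu<c$ on $[1,\infty)$ for every population. Lemmas A.1, A.2 and D.1 then give existence, with $L=1$.

Let $\mu$ be any equilibrium. Its support lies in $(0,1)$. Since $Z_\mu$ is bounded, (7) still holds. So $a\ge0$, and the support has a smallest point if $a>0$.

At a support point, $R_\mu=(\lambda R_\mu)'=c$. Therefore $R^0_\mu\ge c-C_0$ and $(\lambda R^0_\mu)'\le c+C_0$ there. Inequality (14) applies to the benchmark quantities of any population with $a\ge0$, and gives
$$R^{<}(\lambda)\ge c'>0,\qquad\lambda\in\operatorname{supp}\mu .$$
The support thus has no smallest point, and $a=0$. The proof of (13) now applies, with $c'$ in place of $c(1-1/\mathcal E(H))$ in the lower bound and $c+C_0$ in place of $c$ in the upper bound.

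Likewise, (17) holds with $c+C_0$, so $\mathcal K^0*dB$ has critical exponent $1/2$. The increments of the Gaussian process $\tilde\zeta*dB$ over a lag $h$ have variance at most $h\|\tilde\zeta\|_\infty^2+\|\Delta_h\tilde\zeta\|_2^2\le Ch$. Kolmogorov's criterion gives the stated regularity of $S$. ∎

*Proof of Theorem 5.1, second assertion.* Let $\gamma=G(\infty)\in(1/2,1)$, and let $\mu$ be any population with $(1-\alpha)m=1$. Denote by $u^\gamma$ and $\mathcal K^\gamma$ the benchmark kernels of the population $\gamma\mu$. Put $\phi^\gamma=\mathcal Du^\gamma$, where $\mathcal D$ still refers to $\mu$. Then $u^\gamma=K_0+\alpha\gamma\phi^\gamma$ and $\mathcal K^\gamma=K_0+\gamma\phi^\gamma$.

The population $\gamma\mu$ has $w\ge1-\alpha$ and $k\ge(1-\gamma)(1-\alpha)$. By (6),
$$\langle\Delta_\lambda u^\gamma,\Delta_\lambda\mathcal K^\gamma\rangle\ge(1-\gamma)(1-\alpha)^2\,\Omega\,\lambda^{2H}.$$

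By (8), $|\phi^\gamma(t)|\le Ct^{-\sigma}$ and $|(\phi^\gamma)'(t)|\le Ct^{-\sigma-1}$. Extending $\phi^\gamma$ by zero to negative times, we obtain $\|\phi^\gamma(\cdot-s)-\phi^\gamma\|_2\le Cs^H$. The moment assumption then shows that
$$y:=(\mathcal I-\gamma)\phi^\gamma=\int_0^\infty G'(s)\,\big(\phi^\gamma(\cdot-s)-\phi^\gamma\big)\,ds$$
satisfies $\|y\|_2\le C$.

The difference $d=\phi-\phi^\gamma$ solves $d=\alpha\mathcal D(\mathcal Id+y)$, that is, $d=(U-\mathrm{Id})(\mathcal Hd+y)$. This equation is a contraction in both $L^2$ and $L^2_{\rm uloc}$, so $\|d\|_2\le C$. Hence $\mathcal K-\mathcal K^\gamma=\mathcal Id+y$ and $u-u^\gamma=\alpha(\mathcal Id+y)$ are bounded in $L^2$. Since $\|\Delta_\lambda u^\gamma\|_2+\|\Delta_\lambda\mathcal K^\gamma\|_2\le C\lambda^H$,
$$\lambda R_\mu(\lambda)\ge(1-\gamma)(1-\alpha)^2\,\Omega\,\lambda^{2H}-C(1+\lambda^H).$$
For one fixed large $\lambda$, this gives $R_\mu(\lambda)\ge c_1>0$, with $c_1$ independent of $\mu$. Such a population cannot be an equilibrium at a cost $c<c_1$. ∎
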